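# Block Surrogate Condition for Identifying Peer Effects under Unobserved Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Members of a group may behave alike because they influence one another, or because they were alike, or treated alike, from the start. Separating these explanations is Manski's reflection problem. Known solutions rely on random assignment, external instruments, panel data, network structure, a model of group formation, or observed variation in group size or type. We study the linear-in-means model with none of these. There is one cross-section of equally sized, fully connected groups, each drawing its members from its own unknown distribution. We build instruments from null vectors of the cross-moment matrix between two blocks of members, adapting the surrogate variable of Xie et al. (2020). This yields a dichotomy. Take any class of sub-Gaussian within-group distributions defined by moment restrictions on the differences among $m$ members. Endogenous and contextual effects are identifiable over the class if and only if it contains no natural exponential family. Groups of size $2m+1$ then suffice, and the effects can be estimated at the parametric rate. For a scalar outcome with coefficient below one and even $m$, the exact threshold is $2m$.

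## 1 Introduction

Measuring how people affect their peers is a central task in the study of schools, workplaces and neighborhoods (Blume et al., 2011). Manski (1993) distinguished three sources of similarity within a group: endogenous effects of peers' outcomes, contextual effects of peers' characteristics, and correlated effects of sorting and shared environments. He showed that conditional means cannot separate them in the linear model.

Later work restores identification by enriching the design. Lee (2007) and Davezies et al. (2009) use groups of different sizes, and Bramoullé et al. (2009) use network structure. Hoxby (2000) compares successive cohorts, and Sheng and Sun (2023) model group formation. The survey of Bramoullé et al. (2020) lists four ways to handle correlated effects: random peers, random shocks, structural models and panel data. Another line uses variances. Graham (2008) and Kuersteiner et al. (2023) need two group sizes or two observed categories of groups, and restrict sorting. Gabaix and Koijen (2024) build instruments from individual shocks, but need members who differ in weight or variance.

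More recently, Zeng (2026) removed the need for variation in group size, provided that peers are randomly assigned within larger pools. Higher moments offer a further route. If groups differ only by an independent additive shock, the data are a linear mixture of independent sources, and classical non-Gaussian arguments apply (Kagan et al., 1973; see also Lewbel, 1997, and Lewbel et al., 2024). These arguments fail when sorting also changes the spread or shape of a group's distribution.

This leaves a basic question. In a single cross-section of equally sized groups, how much unobserved sorting can be allowed before peer effects become unidentifiable? We answer it with an idea from latent-variable causal discovery. Xie et al. (2020) cancel hidden causes by a combination $\omega^\top\mathbf Y$, where $\omega$ annihilates the cross-covariance between $\mathbf Y$ and a second set of measurements. We apply this construction to nonlinear features of two blocks of members. It isolates chance variation in the composition of a group, which then serves as an instrument.

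The paper makes three contributions. 1) We give an observable condition that certifies an instrument under arbitrary sorting. 2) We prove that, for classes defined by shape restrictions, exponential families are the only obstruction to identification, and we determine the group size needed. 3) We give a two-step estimator. To our knowledge, this is the first necessary and sufficient condition for this design. Its positive half covers infinite-dimensional sorting, for example a different symmetric distribution in every group.

## 2 Problem Definition

We observe independent copies of a group $(X_1,\dots,X_n)$, where $X_i\in\mathbb R^d$ and $n\ge 2$ is fixed. A bar denotes the average over the group.

**Definition 1 (Sorted Linear-in-Means model, SLiM).** A SLiM satisfies the following assumptions.

- **A1. [Interaction Assumption]** $X_i=B\bar X+\varepsilon_i$, and $\mathrm{Id}-B$ is invertible.
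- **A2. [Sorting Assumption]** Given an unobserved group variable $U$, the shocks $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. with a law $F_U$.
- **A3. [Moment Assumption]** All moments of $\varepsilon_i$ are finite.

We say that $B$ is **identified** if every SLiM with the same law of $(X_1,\dots,X_n)$ has the same $B$.

The usual finite-group form of Manski's model is
$$y_i=\beta\bar y+\gamma^\top\bar x+\delta^\top x_i+u_i .$$
It satisfies A1 with $X_i=(y_i,x_i)$ and $\varepsilon_i=(\delta^\top x_i+u_i,\,x_i)$. The first row of $B$ is $(\beta,\gamma^\top)$, and the other rows are zero. A model with leave-one-out means and coefficients $(b,g)$, $|b|<1$, takes this form under the one-to-one map $(\beta,\gamma)=n(b,g)/(n-1+b)$. When $d=1$ we write $\beta$ for $B$.

In A2, the variable $U$ may be infinite-dimensional. It absorbs common shocks and the choice of the population from which the group recruits. The covariates need not be exogenous.

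## 3 Block Surrogate Condition and Its Implications in SLiM

We first recall the construction of Xie et al. We then state its analogue for groups, and finally characterize when peer effects are identified. Proofs are in the Supplementary Material.

### 3.1 Surrogate Variables in Latent Variable Models

For random vectors $\mathbf Y$ and $\mathbf Z$, Xie et al. (2020) choose $\omega\ne0$ with $\omega^\top\mathbb E[\mathbf Y\mathbf Z^\top]=0$ and call $\omega^\top\mathbf Y$ a surrogate variable. Their Generalized Independent Noise condition asks that it be independent of $\mathbf Z$. When both vectors measure the same latent causes with full rank and independent errors, the surrogate contains only the errors of $\mathbf Y$.

In a SLiM, the differences $X_i-X_j$ cancel the common term $B\bar X$. By exchangeability, however, they are uncorrelated with $\bar X$. Nonlinear functions of differences can be correlated with $\bar X$, but they also carry information about $U$. We use the surrogate construction to remove that information from their conditional means.

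### 3.2 Block Surrogate Condition

Let $n\ge2m+1$. Define the blocks $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,2m\}$, and put $D_i=X_i-X_n$. A *dictionary* is a Borel map $\Phi:(\mathbb R^d)^m\to\mathbb R^q$ of at most polynomial growth.

**Definition 2 (Block surrogate condition).** Let $\mathbf Y=\Phi(D_I)$ and $\mathbf Z=\Phi(D_J)$. A vector $\omega$ satisfies the block surrogate condition if
$$\omega^\top\mathbb E[\mathbf Y\mathbf Z^\top]=0. \tag{1}$$
For such an $\omega$ and any $\eta\in\mathbb R^q$, we call $W=(\omega^\top\mathbf Y)(\eta^\top\mathbf Z)$ a *surrogate instrument*.

For example, let $d=1$, $m=2$ and $\mathbf Y=(1,(X_1-X_2)^2)^\top$. If every $F_U$ has variance $\sigma^2$, then $\omega=(-2\sigma^2,1)^\top$ satisfies (1). If the variance differs across groups, then $\mathbb E[\mathbf Y\mathbf Z^\top]$ is nonsingular and a larger dictionary is needed.

**Theorem 1.** In any SLiM, (1) holds if and only if $\mathbb E[\omega^\top\mathbf Y\mid U,\varepsilon_{m+1},\dots,\varepsilon_n]=0$ almost surely. Every surrogate instrument satisfies
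$$\mathbb E[WX_n]=B\,\mathbb E[W\bar X]. \tag{2}$$

Thus the validity of these instruments can be read from the data. It remains to decide when they are relevant.

### 3.3 Identifiability Criteria in Terms of Exponential Families

**Definition 3 (Shape restriction).** A shape restriction of order $m$ is a Borel function $p:(\mathbb R^d)^m\to\mathbb R$ of at most polynomial growth that is unchanged when one vector is added to all its arguments. We write $p(F)=\int p\,dF^{\otimes m}$, and say that $F$ satisfies $p$ if $p(F)=0$.

Every polynomial relation among cumulants of order at least two is a shape restriction. Such restrictions are testable when $n\ge 2m$, because
$$\mathbb E[p(X_I)\,p(X_J)]=\mathbb E[p(F_U)^2]. \tag{3}$$

For a restriction $p$ and a direction $w\neq0$, put
$$a_j(F)=\int p(x_1,\dots,x_m)\,\big(w^\top(x_1+\dots+x_m)\big)^j\,dF^{\otimes m}.$$
We call $p$ **informative in direction $w$** if $p(F_U)=0$ almost surely and, for some $j$, $a_j(F_U)\ne0$ with positive probability.

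**Theorem 2.** Let $n\ge2m+1$. Suppose that for every $w\ne0$ some restriction of order $m$ is informative in direction $w$. Then there is a dictionary whose surrogate instruments give vectors $\mathbb E[W\bar X]$ spanning $\mathbb R^d$, and $B$ is identified. If the restrictions are polynomials, the monomials up to a sufficiently high degree form such a dictionary.

The competing models in Theorem 2 need satisfy only A1–A3. In particular, the analyst need not know which restriction holds.

To interpret the hypothesis, let $M_F$ be the moment generating function of $F$, and let $F^z(dx)=e^{z^\top x}F(dx)/M_F(z)$ be its exponential tilt. For $w\neq0$, we call $\{F^{\theta w}:\theta\in\mathbb R\}$ a *natural exponential family*. A law is *sub-Gaussian* if $\int e^{c|x|^2}dF<\infty$ for some $c>0$.

**Lemma 1.** If $M_F$ is finite near the origin, then for all small $\theta$,
$$M_F(\theta w)^m\,p(F^{\theta w})=\sum_{j\ge0}a_j(F)\,\theta^j/j!.$$
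If $F$ is sub-Gaussian, this holds for all real $\theta$.

So a restriction is informative when tilting breaks it. Our main result shows that this is also the right condition for necessity.

A **class of order $m$** is a set
$$\mathcal F=\{F\in\mathcal G:\ p(F)=0\text{ for all }p\in\mathcal P\}.$$
Here $\mathcal P$ is a countable set of shape restrictions of order $m$, and $\mathcal G$ is any set of sub-Gaussian laws closed under translations and tilts. For instance, $\mathcal G$ may consist of all sub-Gaussian laws with a density, or of all non-Gaussian ones.

**Theorem 3.** Let $\mathcal F$ be a class of order $m$.

(a) Suppose $\mathcal F$ contains no natural exponential family. Then for every $n\ge2m+1$, $B$ is identified in every SLiM with $F_U\in\mathcal F$ almost surely.

(b) Suppose $\mathcal F$ contains a natural exponential family with direction $w$. Fix any $n\ge2$, any $B$ with $\mathrm{Id}-B$ invertible, a vector $e\ne0$, and a compact set $\Lambda\subset\mathbb R$ on which $1+\lambda w^\top e\neq0$. Then there is a single law of $(X_1,\dots,X_n)$ that, for every $\lambda\in\Lambda$, is generated by a SLiM with within-group laws in $\mathcal F$ and coefficient
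$$B_\lambda=B-\lambda\,e\,w^\top(\mathrm{Id}-B).$$

The matrices $B_\lambda$ are distinct. If $e$ is the first coordinate vector, only the row $(\beta,\gamma^\top)$ changes, so (b) applies within Manski's model. For $d=1$, one distribution can be compatible with every $\beta$ in any prescribed compact subset of $\mathbb R\setminus\{1\}$.

A Gaussian location family is a natural exponential family, which explains why means and covariances cannot solve the problem in this design. The next result lists classes on the other side of the dichotomy. Point masses count as Gaussian.

**Corollary 1.** Let $F_U$ be almost surely sub-Gaussian. Suppose that for every $w\ne0$, the law of $w^\top\varepsilon_1$ given $U$ is non-Gaussian with positive probability, and denote its cumulants by $\kappa_k^w$. Then $B$ is identified in each of the following cases.

1. For some $k\ge2$ and $r\ge1$, each $\kappa^w_k$ takes at most $r$ values across groups, and $n\ge2kr+1$.
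2. For each $w$ there is a constant $c_w$ with $\kappa_4^w=c_w(\kappa_2^w)^2$ almost surely, and $n\ge9$.

In case 1, it is enough that $M_{F_U}$ be finite near the origin.

For a scalar outcome this gives the following group sizes. In each row, the group mean is unrestricted and may depend on everything else about the group.

| What groups share | What else may differ | Sufficient $n$ |
|---|---|---|
| Variance | The rest of the distribution | $5$ |
| Symmetry about some center | Scale and shape | $7$ |
| Kurtosis, as in a location-scale family | The rest of the distribution | $9$ |
| One of $r$ unknown shapes | The unobserved type | $4r+1$ |

Finally, the dependence on $m$ is sharp.

**Theorem 4.** Let $d=1$, and consider only SLiMs with coefficient below one.

(a) If $n=2m$ and some restriction of order $m$ is informative, then $\beta$ is identified.

(b) For every even $m$, there is a class of order $m$ that contains no natural exponential family and has the following property. For all $2\le n\le2m-1$ and $\beta,\beta'<1$, some SLiM with laws in the class and coefficient $\beta$ generates the same distribution as a SLiM with coefficient $\beta'$.

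## 4 Surrogate-Based Algorithm for Estimating SLiM

The algorithm takes $N$ independent groups and a dictionary. It first finds the surrogates (Step 1) and then solves equation (2) (Step 2). Write $\mathbb E_N$ for the sample average.

### 4.1 Step 1: Finding Surrogates

1. Compute $\hat C=\tfrac12\mathbb E_N[\mathbf Y\mathbf Z^\top+\mathbf Z\mathbf Y^\top]$.
2. Let $\hat\Pi$ be the orthogonal projector onto the eigenvectors of $\hat C$ whose eigenvalues are below $N^{-1/4}$ in absolute value.

### 4.2 Step 2: Estimating the Peer Effects

1. Form the Kronecker product $\hat{\mathbf W}=(\hat\Pi\mathbf Y)\otimes\mathbf Z$.
2. Compute $\hat G=\mathbb E_N[\bar X\hat{\mathbf W}^\top]$ and $\hat H=\mathbb E_N[X_n\hat{\mathbf W}^\top]$.
3. Return $\hat B=\hat H\hat G^\top(\hat G\hat G^\top)^{-1}$.

**Proposition 1.** Fix a SLiM and a dictionary with the spanning property of Theorem 2. Then $\hat B$ is defined with probability tending to one, and $\sqrt N(\hat B-B)$ converges to a centered normal law.

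## 5 Worked Examples

The following are exact population calculations. We report no simulations.

### 5.1 Removing a Spurious Effect

Let $n=9$ and $\varepsilon_i=\sigma^2+\sigma(E_i-1)$. The $E_i$ are independent standard exponentials, and the unobserved group variable $\sigma$ equals $1$ or $2$ with equal probability. Groups with a higher level are thus also more dispersed.

If groups differed only by a shift, a natural instrument would be the centered dispersion $R=(X_1-X_2)^2-5$. Here $\mathbb E[R\varepsilon_n]=9/2$ and $\mathbb E[R\bar\varepsilon]=13/2$, so
$$\frac{\mathbb E[RX_n]}{\mathbb E[R\bar X]}=\beta+\frac9{13}(1-\beta).$$
This reports a large effect when there is none. Condition (1) rejects $R$, since its cross-moment with its copy on a second block is $9$.

Now take $m=4$ and
$$p=\big(\tfrac12(x_1-x_2)^2-1\big)\big(\tfrac12(x_3-x_4)^2-4\big).$$
Both types of group satisfy $p$. The quantity $a_1=\kappa_3(2\kappa_2-5)$ equals $-6$ for one type and $48$ for the other. The instrument $W=p(X_I)\,p(X_J)\sum_{i\in J}D_i$ gives
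$$\mathbb E[W\bar X]=\frac{130}{1-\beta},\qquad \mathbb E[WX_n]=\frac{130\,\beta}{1-\beta}.$$

### 5.2 Non-Gaussianity Is Not Enough

Let every $F_U$ be a mixture of two distinct unit-variance normal laws. If the positive mixing weights are unrestricted, the class is closed under tilting. By Theorem 3(b), identification then fails at every group size, although no group is Gaussian. If the weights are equal in every group, the laws are symmetric and seven members suffice.

## 6 Discussion and Further Work

The estimand remains meaningful when peer effects vary across groups. Let $d=1$ and $\beta=\beta(U)<1$, with all moments of $X_i$ finite. The computation in the proof of Theorem 2, carried out conditionally on $U$, gives
$$\mathbb E[W\bar X\mid U]=\frac{a_j(F_U)^2}{n(1-\beta(U))},\qquad \mathbb E[WX_n\mid U]=\beta(U)\,\mathbb E[W\bar X\mid U].$$
The instrument constructed there therefore estimates an average of $\beta(U)$ with nonnegative weights.

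The results have limits. Members must respond to the realized group mean, since a response to the mean of $F_U$ is absorbed by $U$. A direct effect of peers' unobserved shocks is counted in $B$, as in Graham's social multiplier. Assumption A2 excludes assignment by quota, and measurement error is not modeled. Proposition 1 is pointwise, and the instruments may be weak near an exponential family. The exact threshold for odd $m$ or $d>1$, and the converse for heavier tails, remain open.

Two earlier ideas are related. Functional differencing (Bonhomme, 2012) finds moments orthogonal to a specified parametric family, whereas (1) learns such moments from the data. Arkhangelsky and Imbens (2019) assume an exponential family so that group averages are sufficient for the group effect. Theorem 3 shows that this structure is an obstruction when the effect of the average is itself the target.

## 7 Conclusion

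Surrogates built from two blocks of members give checkable instruments for the group mean. Over a class defined by shape restrictions, they identify endogenous and contextual effects unless the class contains a natural exponential family. In that case no method identifies these effects over the class.

## Supplementary Material

## A Proofs and Illustrations

We use one classical result.

**Marcinkiewicz's Theorem (1939).** If the logarithm of the moment generating function of a real random variable agrees with a polynomial near zero, then the variable is Gaussian or constant.

All expectations of functions of polynomial growth below exist by A3.

### A.1 Proof of Theorem 1

By A1, $D_i=\varepsilon_i-\varepsilon_n$. Let $\mu=\mathbb E[\mathbf Y\mid U,\varepsilon_n]$. Given $(U,\varepsilon_n)$, the vectors $\mathbf Y$ and $\mathbf Z$ are independent and identically distributed. Hence
$$\mathbb E[\mathbf Y\mathbf Z^\top]=\mathbb E[\mu\mu^\top].$$
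If (1) holds, then $\mathbb E[(\omega^\top\mu)^2]=0$, so $\omega^\top\mu=0$ almost surely. The converse follows from the same identity.

Given $U$, the block $\varepsilon_I$ is independent of the other shocks. Thus $\mathbb E[\mathbf Y\mid U,\varepsilon_{m+1},\dots,\varepsilon_n]=\mu$, which proves the equivalence.

Both $\mathbf Z$ and $\varepsilon_i$ with $i>m$ are functions of these conditioning variables. Therefore
$$\mathbb E[W\varepsilon_i]=0\qquad(i>m). \tag{4}$$
Taking $i=n$ and substituting $\varepsilon_n=X_n-B\bar X$ gives (2). ∎

### A.2 Proof of Theorem 2

Fix $w\ne0$ and an informative restriction $p$. Let $j$ be the least index for which $a_j(F_U)$ is not almost surely zero. Then $j\ge1$, because $a_0(F)=p(F)$. Define
$$f_k(x_1,\dots,x_m)=p(x_1,\dots,x_m)\,\big(w^\top(x_1+\dots+x_m)\big)^k .$$
Put $s=\sum_{i\in I}w^\top\varepsilon_i$. Translation invariance of $p$ gives
$$f_k(D_I)=p(\varepsilon_I)\,(s-m\,w^\top\varepsilon_n)^k .$$

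We have $\mathbb E[p(\varepsilon_I)s^l\mid U,\varepsilon_n]=a_l(F_U)$, which vanishes almost surely for $l<j$. Expanding in powers of $s$, and doing the same on block $J$, we obtain
$$
\begin{aligned}
\mathbb E[f_{j-1}(D_I)\mid U,\varepsilon_n]&=0,\\
\mathbb E[f_{j-1}(D_I)\,s\mid U,\varepsilon_n]&=a_j(F_U),\\
\mathbb E[f_j(D_J)\mid U,\varepsilon_n]&=a_j(F_U).
\end{aligned}
$$

By the first line and Theorem 1, $W_w=f_{j-1}(D_I)f_j(D_J)$ is a surrogate instrument for any dictionary whose components span $f_{j-1}$ and $f_j$. The other two lines and conditional independence of the blocks give $\mathbb E[W_ws]=\mathbb E[a_j(F_U)^2]$. Together with (4),
$$w^\top\mathbb E[W_w\bar\varepsilon]=\frac1n\,\mathbb E[a_j(F_U)^2]>0 .$$

Thus no nonzero vector is orthogonal to all the vectors $\mathbb E[W_w\bar\varepsilon]$. Choose $d$ of them that form a basis, and let the dictionary span the corresponding $2d$ functions. If the restrictions are polynomials, so are these functions. Since $\bar X=(\mathrm{Id}-B)^{-1}\bar\varepsilon$, the corresponding vectors $\mathbb E[W_w\bar X]$ also form a basis.

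Condition (1) depends only on the law of the data. Theorem 1 therefore gives (2), with the same instruments, for the coefficient $B'$ of any SLiM with that law. So $B-B'$ annihilates a basis, and $B'=B$. ∎

### A.3 Proof of Lemma 1

By the definition of the tilt, the left side equals
$$\int p(x_1,\dots,x_m)\,e^{\theta w^\top(x_1+\dots+x_m)}\,dF^{\otimes m}.$$
Expand the exponential. The partial sums are dominated by $|p|\exp(|\theta|\sum_i|w^\top x_i|)$. This is integrable for small $\theta$, and for all $\theta$ when $F$ is sub-Gaussian. Dominated convergence gives the claim. ∎

### A.4 Proof of Theorem 3

**(a)** Fix $w\ne0$. For each $F\in\mathcal F$, some tilt $F^{\theta w}$ lies outside $\mathcal F$. This tilt belongs to $\mathcal G$, so $p(F^{\theta w})\ne0$ for some $p\in\mathcal P$. By Lemma 1, $a_j(F)\ne0$ for this $p$ and some $j$.

There are countably many pairs $(p,j)$. Hence one of them has $a_j(F_U)\ne0$ with positive probability, and that $p$ is informative in direction $w$. Theorem 2 applies.

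**(b)** We use the Gaussian linearization familiar from the Curie–Weiss model (see Ellis and Newman, 1978). Suppose $F^{\theta w}\in\mathcal F$ for all $\theta$. For $V=(V_1,\dots,V_n)\in(\mathbb R^d)^n$, write $T=\sum_iw^\top V_i$. Since $F$ is sub-Gaussian, there is $b>0$ with $\int e^{2bT^2}dF^{\otimes n}<\infty$.

Let $V$ have law proportional to $e^{bT^2}F^{\otimes n}(dV)$. All its moments are finite by the Cauchy–Schwarz inequality. Let $A\sim N(0,v)$ be independent of $V$, and define
$$\varepsilon_i=V_i+eA,\qquad X_i=\varepsilon_i+B(\mathrm{Id}-B)^{-1}\bar\varepsilon .$$
Then $X_i=B\bar X+\varepsilon_i$ and $\bar\varepsilon=(\mathrm{Id}-B)\bar X$.

Fix $\lambda\in\Lambda$ and put $\rho=1+\lambda w^\top e$. The matrix $\mathrm{Id}-B_\lambda=(\mathrm{Id}+\lambda ew^\top)(\mathrm{Id}-B)$ is invertible because $\rho\neq0$. The shocks belonging to $B_\lambda$ are
$$\varepsilon_i'=X_i-B_\lambda\bar X=\varepsilon_i+\lambda e\,w^\top\bar\varepsilon=V_i+eA',\qquad A'=\rho A+\lambda T/n .$$
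They satisfy A1 and A3. It remains to verify A2 with laws in $\mathcal F$.

Relative to $F^{\otimes n}$ times Lebesgue measure, $(V,A')$ has density proportional to
$$\exp\Big(bT^2-\frac{(A'-\lambda T/n)^2}{2v\rho^2}\Big)=\exp\Big(b'T^2+cA'T-\frac{A'^2}{2v\rho^2}\Big),$$
where
$$b'=b-\frac{\lambda^2}{2v\rho^2n^2},\qquad c=\frac{\lambda}{v\rho^2n}.$$
The ratio $\lambda/\rho$ is bounded on $\Lambda$. So one large $v$ gives $b'\ge0$ for every $\lambda\in\Lambda$.

Let $\phi$ be the standard normal density, so that $e^{b'T^2}=\int e^{\sqrt{2b'}\,\xi T}\phi(\xi)\,d\xi$. We may therefore adjoin a real variable $\xi$ such that $(V,A',\xi)$ has density proportional to
$$\phi(\xi)\,e^{-A'^2/(2v\rho^2)}\prod_{i=1}^ne^{\Theta w^\top V_i},\qquad \Theta=\sqrt{2b'}\,\xi+cA' .$$
Given $U'=(A',\xi)$, the $V_i$ are i.i.d. with law $F^{\Theta w}$. Hence the $\varepsilon_i'$ are i.i.d. with a translate of that law. This translate lies in $\mathcal F$, since both $\mathcal G$ and the restrictions are invariant under translation. ∎

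### A.5 Proof of Corollary 1

Fix $w\neq0$. For $k\ge2$, Fisher's $k$-statistic on $k$ observations is a translation-invariant polynomial whose mean is the $k$th cumulant. Products over disjoint observations estimate products of cumulants. Thus $\prod_{l=1}^r(\kappa_k^w-c_l)=0$ is a restriction of order $kr$, and $\kappa_4^w-c_w(\kappa_2^w)^2=0$ is one of order $4$.

Suppose the relevant restriction is not informative in direction $w$. By Lemma 1, almost every $F_U$ continues to satisfy it under tilting along $w$. Put $K(\theta)=\log M_{F_U}(\theta w)$. The $k$th cumulant of $w^\top x$ under $F_U^{\theta w}$ is $K^{(k)}(\theta)$.

*Case 1.* Near zero, $K^{(k)}$ is continuous and takes finitely many values, so it is constant. By Marcinkiewicz's theorem, the law of $w^\top\varepsilon_1$ given $U$ is Gaussian.

*Case 2.* Unless that law is a point mass, $g=K''$ is positive and satisfies $g''=c_wg^2$ on all of $\mathbb R$.

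If $c_w\le0$, then $g$ is positive and concave on $\mathbb R$. It is therefore constant, and the law is Gaussian.

If $c_w>0$, then $g$ is strictly convex. After reflecting $\theta$ if necessary, it eventually increases to infinity. The quantity $(g')^2-\frac23c_wg^3$ is constant, so eventually $g'\ge c\,g^{3/2}$ for some $c>0$. Then $(g^{-1/2})'\le-c/2$ on a half-line, which contradicts positivity.

In both cases the conditional law is almost surely Gaussian, contrary to the hypothesis. The restriction is therefore informative, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 4

For two coefficients $\beta,\beta'<1$, put $\rho=(1-\beta')/(1-\beta)>0$. The corresponding shocks are related by
$$\varepsilon_i'=X_i-\beta'\bar X=\varepsilon_i+(\rho-1)\bar\varepsilon. \tag{5}$$

**(a)** Take $w=1$, and let $p$ and $j$ be as in A.2. Suppose a SLiM with coefficient $\beta'$ generates the same distribution. By (3), its within-group laws also satisfy $p$ almost surely. Conditioning on its group variable and on $\varepsilon_I'$ gives
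$$\mathbb E\Big[p(X_I)\,p(X_J)\Big(\sum_{i\in I}\varepsilon_i'\Big)^{2j}\Big]=0 .$$

Let $s=\sum_{i\in I}\varepsilon_i$ and $t=\sum_{i\in J}\varepsilon_i$. Since $n=2m$, equation (5) gives
$$\sum_{i\in I}\varepsilon_i'=\tfrac12(\rho+1)s+\tfrac12(\rho-1)t.$$
In the first model,
$$\mathbb E[p(X_I)p(X_J)s^kt^{2j-k}]=\mathbb E[a_k(F_U)\,a_{2j-k}(F_U)],$$
which is zero unless $k=j$. Hence
$$0=\binom{2j}{j}\Big(\frac{\rho^2-1}{4}\Big)^j\,\mathbb E[a_j(F_U)^2].$$
Since $\rho>0$, we get $\rho=1$ and $\beta'=\beta$.

**(b)** *The class.* Let $\mathcal G$ consist of the translates of Bernoulli$(\pi)$ laws with $0<\pi<1$. Choose distinct $\pi_1,\dots,\pi_m\in(0,1)$, placed symmetrically about $1/2$, and write
$$P(\pi)=\prod_{l=1}^m(\pi-\pi_l)=\sum_{k=0}^mc_k\binom mk\pi^k(1-\pi)^{m-k}.$$
Since $m$ is even, $c_0=P(0)=P(1)=c_m$.

Set $p(x_1,\dots,x_m)=c_k$, where $k$ counts the arguments that exceed $\min_ix_i$. This is a shape restriction. Because $c_0=c_m$, its value on any translate of Bernoulli$(\pi)$ is $P(\pi)$. The class it defines consists of the translates with $\pi\in\{\pi_1,\dots,\pi_m\}$. Tilting moves $\pi$ through all of $(0,1)$, so the class contains no natural exponential family.

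*An interior point.* We use a standard argument on moment cones (Karlin and Studden, 1966). Let
$$u(\pi)=\big(\pi^k(1-\pi)^{n-k}\big)_{k=0}^n,\qquad \bar u=\frac1m\sum_{l=1}^mu(\pi_l),$$
and let $\mathcal K$ be the convex cone generated by $\{u(\pi):0<\pi<1\}$.

The point $\bar u$ is interior to $\mathcal K$. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most $n$ that is nonnegative on $(0,1)$ and vanishes at every $\pi_l$. Each of these zeros would have multiplicity at least two, which is impossible for $n<2m$.

Choose a simplex in $\mathcal K$ with $\bar u$ in its interior, and write each vertex as a finite nonnegative combination of generators. Every point of the simplex is then a nonnegative combination of finitely many fixed vectors $u(\pi'_l)$, with coefficients that depend continuously on the point.

*The two models.* Draw $\pi$ uniformly from $\{\pi_1,\dots,\pi_m\}$. Given $\pi$, let $V_1,\dots,V_n$ be i.i.d. Bernoulli$(\pi)$, with sum $S$. Let $A$ be independent of these, with density $h(a)=e^{-|a|/\tau}/(2\tau)$. The first model has coefficient $\beta$ and shocks $\varepsilon_i=V_i+A$.

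By (5), $\varepsilon_i'=V_i+A'$ with $A'=\rho A+(\rho-1)S/n$. At a binary vector with sum $k$, the joint density of $(V,A')$ is
$$\rho^{-1}h(a/\rho)\,\bar u_k\,r_k(a),\qquad r_k(a)=\frac{h\big((a-(\rho-1)k/n)/\rho\big)}{h(a/\rho)}.$$
We have $|\log r_k(a)|\le|\rho-1|/(\rho\tau)$ for all $a$ and $k$. For large $\tau$, the vector $(\bar u_kr_k(a))_k$ therefore lies in the simplex for every $a$. It equals $\sum_l\nu_l(a)u(\pi_l')$ with continuous functions $\nu_l\ge0$.

Adjoin the index $l$ as a random variable, with joint density $\rho^{-1}h(a/\rho)\,\nu_l(a)\,u_k(\pi_l')$. Given $(A',l)$, the $V_i$ are i.i.d. Bernoulli$(\pi_l')$. So the shocks $\varepsilon_i'$ satisfy A2. They have all moments, and thus define a SLiM with coefficient $\beta'$. ∎

### A.7 Proof of Proposition 1

By A.1, $C=\mathbb E[\mathbf Y\mathbf Z^\top]$ is symmetric and positive semidefinite. Let $\Pi$ be the projector onto its kernel. Choose a circle about zero that encloses no other eigenvalue of $C$ and passes through none.

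We have $\hat C-C=O_P(N^{-1/2})$. With probability tending to one, $\hat\Pi$ is therefore the spectral projector of $\hat C$ for the interior of this circle. That projector is an analytic function of $\hat C$ near $C$.

Define $G$ and $H$ as in Step 2, using $\Pi$ and population expectations. Theorem 1 gives $H=BG$, and the spanning property gives $\operatorname{rank}G=d$. Hence $B=HG^\top(GG^\top)^{-1}$.

With probability tending to one, $\hat B$ is thus a fixed smooth function of the sample means of $\mathbf Y\mathbf Z^\top$, $\bar X(\mathbf Y\otimes\mathbf Z)^\top$ and $X_n(\mathbf Y\otimes\mathbf Z)^\top$. This function equals $B$ at the population means. The central limit theorem and the delta method complete the proof. ∎

## References

Arkhangelsky, D. and Imbens, G. W. (2019). The role of the propensity score in fixed effect models. arXiv:1807.02099.

Blume, L. E., Brock, W. A., Durlauf, S. N. and Ioannides, Y. M. (2011). Identification of social interactions. *Handbook of Social Economics*, vol. 1B.

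Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bramoullé, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150.

Bramoullé, Y., Djebbari, H. and Fortin, B. (2020). Peer effects in networks: a survey. *Annual Review of Economics* 12.

Davezies, L., D'Haultfœuille, X. and Fougère, D. (2009). Identification of peer effects using group size variation. *Econometrics Journal* 12.

Ellis, R. S. and Newman, C. M. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 44.

Gabaix, X. and Koijen, R. S. J. (2024). Granular instrumental variables. *Journal of Political Economy* 132.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76.

Hoxby, C. (2000). Peer effects in the classroom: learning from gender and race variation. NBER Working Paper 7867.

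Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Kuersteiner, G. M., Prucha, I. R. and Zeng, Y. (2023). Efficient peer effects estimators with group effects. *Journal of Econometrics* 235. arXiv:2105.04330.

Lee, L.-F. (2007). Identification and estimation of econometric models with group interactions, contextual factors and fixed effects. *Journal of Econometrics* 140.

Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R&D. *Econometrica* 65.

Lewbel, A., Schennach, S. M. and Zhang, L. (2024). Identification of a triangular two equation system without instruments. *Journal of Business & Economic Statistics* 42.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60.

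Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* 44.

Sheng, S. and Sun, X. (2023). Social interactions in endogenous groups. arXiv:2306.01544.

Xie, F., Cai, R., Huang, B., Glymour, C., Hao, Z. and Zhang, K. (2020). Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*.

Zeng, Y. (2026). Estimation and inference for peer effects under conditional random assignment. arXiv:2608.16468.
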